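\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Fractional Gaussian Correlation Inequality\\ for Centered Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A_1,\dots,A_q$ be convex sets of positive standard Gaussian measure whose Gaussian barycenters are at the origin. We prove that the points lying in every normalized sum $k^{-1/2}(A_{v_1}+\dots+A_{v_k})$, $v_1<\dots<v_k$, form a set whose measure is at least the $k$-th root of the product of the measures of the $A_v$. The Gaussian correlation inequality is the case $k=1$. The result holds for arbitrary fractional covers, the condition on the exponents is necessary, and we determine the cases of equality. It follows from a sharp entropy bound for common convex minorants of overlapping sums of independent centered random vectors.
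\end{abstract}

\noindent{\small\textbf{AMS Subject Classification:} Primary 60E15, 60G15; Secondary 52A40, 94A17.}

\tableofcontents

\section{Introduction}

\subsection{\normalsize the main results}

Write $\mu_n$ for the standard Gaussian measure on $\R^n$. A convex set $A\subseteq\R^n$ is called \emph{centered} if $\mu_n(A)>0$ and $\int_Ax\,d\mu_n=0$. Every symmetric convex set with nonempty interior is centered. The Gaussian correlation inequality says that centered convex sets satisfy
\begin{align}\label{gci}
\mu_n(A_1\cap\dots\cap A_q)\geq\mu_n(A_1)\cdots\mu_n(A_q).
\end{align}
Here every set is charged at its full measure. The subject of this paper is a stronger inequality, in which several sets share the work of enforcing a constraint and each is charged only a fractional power of its measure.

Let $\T$ be a nonempty family of nonempty subsets of $\{1,\dots,q\}$. We call positive numbers $\alpha_1,\dots,\alpha_q$ a \emph{fractional cover} of $\T$ if
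\begin{align}\label{cover}
\sum_{v\in T}\alpha_v\geq1,\qquad\forall\ T\in\T.
\end{align}
Sets $A_1,\dots,A_q$ are \emph{unlinked} if there are pairwise orthogonal subspaces $E_v$, possibly equal to $\{0\}$, with $A_v+E_v^\perp=A_v$ for all $v$. Sums of sets are Minkowski sums.

\begin{theorem}\label{A}
Let $(\alpha_v)$ be a fractional cover of $\T$. For every $n\geq1$ and all centered convex sets $A_1,\dots,A_q\subseteq\R^n$,
\begin{align}\label{main}
\mu_n\Big(\bigcap_{T\in\T}\ \sum_{v\in T}\sqrt{\alpha_v}\,A_v\Big)\ \geq\ \prod_{v=1}^q\mu_n(A_v)^{\alpha_v}.
\end{align}
Equality holds if and only if the closures $\overline{A_1},\dots,\overline{A_q}$ are unlinked and every $v$ with $A_v\neq\R^n$ has $\alpha_v=1$ and $\{v\}\in\T$.
\end{theorem}

Taking the singletons for $\T$ and $\alpha_v=1$ gives (\ref{gci}). Taking all subsets of size $k$ and $\alpha_v=1/k$ gives the following.

\begin{corollary}\label{K}
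For $1\leq k\leq q$ and centered convex sets $A_1,\dots,A_q\subseteq\R^n$,
\begin{align}\label{kwise}
\mu_n\Big(\bigcap_{v_1<\dots<v_k}\frac{A_{v_1}+\dots+A_{v_k}}{\sqrt k}\Big)^{k}\ \geq\ \mu_n(A_1)\cdots\mu_n(A_q).
\end{align}
\end{corollary}

To bound this intersection directly by (\ref{gci}), one has to select a summand from every sum, and this takes $q-k+1$ of the sets. Corollary \ref{K} lowers the total exponent from $q-k+1$ to $q/k$. The power $k$ in (\ref{kwise}) cannot be increased, whatever normalization is used in place of $\sqrt k$.

Theorem \ref{A} comes from an inequality for measures. Let $D(\omega)=\int\ln(d\omega/d\mu_n)\,d\omega$ be the relative entropy, and let $D(X)$ be that of the law of a random vector $X$. We call $\omega$ a \emph{convex minorant} of $Y$ if $\int\varphi\,d\omega\leq\E\varphi(Y)$ for every convex $\varphi:\R^n\to\R$.

\begin{theorem}\label{B}
Let $(\alpha_v)$ be a fractional cover of $\T$. Let $X_1,\dots,X_q$ be independent random vectors in $\R^n$ with $D(X_v)<\infty$ and $\E X_v=0$. Then the sums
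\[
Y_T=\sum_{v\in T}\sqrt{\alpha_v}\,X_v,\qquad T\in\T,
\]
have a common convex minorant $\omega$ such that
\begin{align}\label{ent}
D(\omega)\leq\sum_{v=1}^q\alpha_vD(X_v).
\end{align}
\end{theorem}

Each $X_v$ is counted once in (\ref{ent}), however many sums it enters. Condition (\ref{cover}) is necessary for both theorems. When all the sums in (\ref{cover}) equal one, the bound (\ref{ent}) is attained by non-standard Gaussian vectors and the $Y_T$ cannot be scaled down; see Proposition \ref{sharp}. For sets we do not claim that the coefficients $\sqrt{\alpha_v}$ are the smallest possible; see Remark \ref{open}.

For symmetric sets, special cases of (\ref{gci}) were obtained by Khatri \cite{Kh}, \v{S}id\'ak \cite{Si}, Pitt \cite{Pi}, Schechtman, Schlumprecht and Zinn \cite{SSZ} and Harg\'e \cite{Ha}. The inequality for two symmetric sets, with its equality case, is Theorem 1.1 of Guan's preprint \cite{Gu}, whose arguments are not used here. The accepted proof is due to Royen \cite{Ro}; see also Lata{\l}a and Matlak \cite{LM}. Milman \cite{Mi} found a second proof, and Nakamura and Tsuji \cite{NT} treated centered sets and characterized equality for them. The lower bound for $\mu_n(A_1\cap A_2)$ was then divided by $\mu_n(A_1+A_2)$ in Milman, Nakamura and Tsuji \cite{MNT}, and by $\mu_n(A_1-A_2)$ in Al-Ghattas and Gamarnik \cite{AG}. These two refinements go in another direction and are not contained in Theorem \ref{A}; Remark \ref{two} describes a point of contact.

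The closest earlier result is due to Courtade \cite[Theorem 1]{Co}. For the standard Gaussian reference measure it is Theorem \ref{B} with $\T$ the singletons and $\alpha_v=1$. At the other extreme, if $\T$ has one member and the weights add up to one, then Theorem \ref{B} follows from the Shannon--Stam inequality \cite{St}. Applying these two results in succession charges $X_v$ once for every $T$ containing $v$. Theorem \ref{B} removes this multiplicity.

\subsection{\normalsize outline of the proof of Theorem 1.1}

Attach a convex potential $V_T$ and a separate shift $z_T\in\R^n$ to every $T\in\T$, and put
\begin{align}\label{Fs}
F(s,z)=-\ln\int\exp\Big\{-\sum_{T\in\T}V_T(z_T+\sqrt{1-s}\,x)\Big\}\,d\mu_n(x),\qquad 0\leq s\leq1.
\end{align}
We need an upper bound for $F(0,0)$.

\emph{Symmetric functions.}\ \ Royen's Laplace transform argument gives monotonicity along any path of covariance matrices with monotone principal minors. We apply it to a path that contains an arbitrary matrix $M$ (Lemma \ref{path}).

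\emph{A Hessian estimate.}\ \ Two independent copies reduce general convex potentials to symmetric ones. This device was combined with Royen's monotonicity theorem in \cite{AG}. The outcome is a lower bound for the second derivative of $F$ when some of the $z_T$ receive a common Gaussian increment. The bound does not depend on the linear image of that increment which the other $z_T$ receive, and it is additive in $T$. Hence it can be summed over a fractional cover (Proposition \ref{frac}).

\emph{Interpolation in time.}\ \ We realize the $X_v$ by independent F\"ollmer processes, as in Lehec's proof \cite{Le} of the Shannon--Stam inequality. (Correlated F\"ollmer processes are used in \cite{Co}.) From these we build processes $z_T(s)$ that run from $0$ to $Y_T$ and all have the same drift. Matching the drifts creates extra noise in $z_T$ from the indices $v\notin T$, and the freedom in $M$ absorbs it.

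\subsection{\normalsize structure of the paper and notation}

Sections 2, 3 and 4 carry out these three steps. Section 5 proves the two theorems and discusses their sharpness. Section 6 gives applications to Gaussian processes and to mean squared distances. The proof of (\ref{main}) does not assume (\ref{gci}). For the equality statement we reduce to the known equality case of (\ref{gci}).

Throughout, $Z$ and $Z'$ are independent standard Gaussian vectors in $\R^n$, $I$ is the identity matrix, $M^*$ is the transpose of $M$, and $B_n(r)$ is the closed ball of radius $r$ about the origin. For a $C^2$ function $F$ on $(\R^n)^m$ and two $m$-tuples $\Theta,\Theta'$ of $n\times n$ matrices, set
\[
\nabla^2F[\Theta,\Theta']=\sum_{l=1}^n\big\langle\nabla^2F\cdot(\Theta_i\mathbf e_l)_{i\leq m},\ (\Theta'_i\mathbf e_l)_{i\leq m}\big\rangle,
\]
where $(\mathbf e_l)$ is the standard basis. This form is bilinear and symmetric. We write $\one=(I,\dots,I)$. A function is \emph{regular} if it is smooth and each of its derivatives of order at least one is bounded. By mollification, every convex Lipschitz function is a uniform limit of regular convex functions.

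\section{Derivative estimates for an angle parameter}

\subsection{\normalsize Royen's criterion}

The next lemma is what the argument of \cite{Ro,LM} yields for a general path. We include a proof, in a form that allows singular matrices.

\begin{lemma}\label{royen}
Let $\xi(\theta)$ be a centered Gaussian vector in $\R^m$ whose covariance matrix $\Sigma(\theta)$ is a $C^1$ function of $\theta$ on an interval. If every principal minor of $\Sigma(\theta)$ is nondecreasing in $\theta$, then $\Prob(\max_j|\xi_j(\theta)|\leq1)$ is nonincreasing in $\theta$.
\end{lemma}

\begin{proof}
Let $\zeta=(\xi_j^2/2)_{j\leq m}$, and let $\widetilde\zeta$ be the sum of three independent copies of $\zeta$. Denote by $d_J(\theta)$ the principal minor indexed by $J$, with $d_\emptyset=1$. For $\lambda\in[0,\infty)^m$ put
\[
\Delta=\det\big(I+\mathrm{diag}(\lambda)\Sigma\big)=\sum_Jd_J\prod_{j\in J}\lambda_j .
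\]
Then $\E e^{-\langle\lambda,\zeta\rangle}=\Delta^{-1/2}$ and $\E e^{-\langle\lambda,\widetilde\zeta\rangle}=\Delta^{-3/2}$. So for $\Phi(y)=e^{-\langle\lambda,y\rangle}$ and $\partial_J=\prod_{j\in J}\partial_j$,
\begin{align}\label{roy}
\frac{d}{d\theta}\E\Phi(\zeta)=-\frac12\sum_Jd_J'(\theta)\,\E\big[(-1)^{|J|}\partial_J\Phi(\widetilde\zeta)\big].
\end{align}
By linearity, (\ref{roy}) also holds for $\Phi(y)=\prod_jp(e^{-y_j})$ with $p$ any polynomial. Choose
\[
p(r)=\sum_{le^{-1/2}\leq i\leq l}\binom li r^i(1-r)^{l-i}.
\]
On $[0,1]$ this binomial tail is nondecreasing and takes values in $[0,1]$. Thus $(-1)^{|J|}\partial_J\Phi\geq0$ on $[0,\infty)^m$, and $\E\Phi(\zeta)$ is nonincreasing in $\theta$. As $l\to\infty$, $p(e^{-x^2/2})$ tends to $1$ for $|x|<1$ and to $0$ for $|x|>1$. Since $\Prob(|\xi_j|=1)=0$, bounded convergence finishes the proof.
\end{proof}

\subsection{\normalsize a path containing an arbitrary matrix}

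\begin{lemma}\label{path}
Let $f,g:\R^n\to(0,\infty)$ be even and log-concave, and let $M$ be any $n\times n$ matrix. Then
\[
\psi(\theta)=\E\big[f(\cos\theta\,Z+\sin\theta\,Z')\ g(Z+\tan\theta\,MZ')\big]
\]
is nonincreasing on $[0,\pi/2)$.
\end{lemma}

\begin{proof}
Put $G=\cos\theta\,Z+\sin\theta\,Z'$ and $H=Z+\tan\theta\,MZ'$. The nonempty sets $\{f\geq r\}$ and $\{g\geq r\}$ are closed, symmetric and convex, so they are countable intersections of symmetric slabs. By integrating over levels and passing to the limit, it suffices to prove the monotonicity of
\[
\Prob\big(|\langle u_i,G\rangle|\leq1,\ |\langle w_j,H\rangle|\leq1\ \text{ for all }i,j\big)
\]
for finite families of vectors $(u_i)$ and $(w_j)$. We check the hypothesis of Lemma \ref{royen}.

A principal minor corresponds to subfamilies $(u_i)_{i\in J_1}$ and $(w_j)_{j\in J_2}$. Let $P$ be the orthogonal projection onto the span of $(u_i)_{i\in J_1}$, and let $P^\perp=I-P$. Since $G$ is standard Gaussian, the minor is the Gram determinant of $(u_i)_{i\in J_1}$ times the determinant of the conditional covariance of $(\langle w_j,H\rangle)_{j\in J_2}$ given $PG$. The first factor does not depend on $\theta$.

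Put $G'=-\sin\theta\,Z+\cos\theta\,Z'$. The vectors $PG$, $PG'$, $P^\perp Z$, $P^\perp Z'$ are independent, and
\[
PZ=\cos\theta\,PG-\sin\theta\,PG',\qquad PZ'=\sin\theta\,PG+\cos\theta\,PG'.
\]
Therefore, for every $w\in\R^n$,
\[
\mathrm{Var}\big(\langle w,H\rangle\,\big|\,PG\big)
=|P^\perp w|^2+\tan^2\theta\,|P^\perp M^*w|^2+\sin^2\theta\,|P(M^*-I)w|^2 .
\]
This quadratic form is nondecreasing in $\theta$. Hence so is the second factor.
\end{proof}

\begin{lemma}\label{sym}
In Lemma \ref{path}, assume also that $f$ and $g$ are smooth and that their derivatives of order at most two are bounded by $Ce^{C|x|}$. Put $r(a,b)=\E f(Z+a)g(Z+b)$. Then at $(a,b)=(0,0)$,
\[
\nabla^2r[(I,M),(I,M)]\ \leq\ \nabla^2r[(I,0),(I,I)]\ \leq\ 0 .
\]
\end{lemma}

\begin{proof}
Differentiation under the expectation gives $\psi'(0)=0$ and
\[
\psi''(0)=\nabla^2r[(I,M),(I,M)]-\E\big[\langle Z,\nabla f(Z)\rangle g(Z)\big].
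\]
By Lemma \ref{path}, $\psi''(0)\leq0$. Gaussian integration by parts gives
\[
\E\big[\langle Z,\nabla f(Z)\rangle g(Z)\big]=\int\big(g\Delta f+\langle\nabla f,\nabla g\rangle\big)d\mu_n=\nabla^2r[(I,0),(I,I)].
\]
This proves the first inequality. The second holds because $\langle x,\nabla f(x)\rangle\leq0$ for an even log-concave $f$.
\end{proof}

\section{From symmetric functions to general convex potentials}

\subsection{\normalsize a Hessian estimate for two potentials}

\begin{lemma}\label{hess}
Let $U,W$ be regular convex functions on $\R^n$, let $\tau>0$, and put
\[
F(a,b)=-\ln\E\exp\{-U(a+\sqrt\tau Z)-W(b+\sqrt\tau Z)\}.
\]
At every point and for every $n\times n$ matrix $M$,
\begin{align}\label{hessineq}
\nabla^2F[(I,M),(I,M)]\ \geq\ \nabla^2F[(I,0),(I,I)]\ \geq\ 0 .
\end{align}
\end{lemma}

\begin{proof}
Replacing $U,W$ by $U(a+\sqrt\tau\,\cdot)$, $W(b+\sqrt\tau\,\cdot)$, we may assume that $\tau=1$ and that the point is the origin. For $y\in\R^n$ define
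\[
f_y(x)=\exp\Big\{-U\Big(\frac{y+x}{\sqrt2}\Big)-U\Big(\frac{y-x}{\sqrt2}\Big)\Big\},
\]
and define $g_y$ from $W$ in the same way. These functions are even and log-concave in $x$. Their derivatives of order at most two are bounded by $Ce^{C(|x|+|y|)}$. So Lemma \ref{sym} applies to $r_y(a,b)=\E f_y(Z+a)g_y(Z+b)$.

The vectors $(Z'+Z)/\sqrt2$ and $(Z'-Z)/\sqrt2$ are independent and standard Gaussian. Hence
\[
\int r_y(a,b)\,d\mu_n(y)=\exp\Big\{-F\Big(\frac a{\sqrt2},\frac b{\sqrt2}\Big)-F\Big(-\frac a{\sqrt2},-\frac b{\sqrt2}\Big)\Big\}.
\]
Taking Hessians at the origin, we obtain
\[
\int\nabla^2r_y(0,0)\,d\mu_n(y)=-e^{-2F(0,0)}\,\nabla^2F(0,0).
\]
Now integrate the inequalities of Lemma \ref{sym} over $y$.
\end{proof}

\subsection{\normalsize summation over a fractional cover}

Given $n\times n$ matrices $M_1,\dots,M_q$, define tuples $\Theta^v=(\Theta^v_T)_{T\in\T}$ by
\begin{align}\label{theta}
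\Theta^v_T=I\quad\text{if }v\in T,\qquad\qquad\Theta^v_T=M_v\quad\text{if }v\notin T.
\end{align}

\begin{proposition}\label{frac}
Let $(\alpha_v)$ be a fractional cover of $\T$, let $(V_T)_{T\in\T}$ be regular convex functions, and let $\tau>0$. Put
\[
F(z)=-\ln\E\exp\Big\{-\sum_{T\in\T}V_T(z_T+\sqrt\tau Z)\Big\},\qquad z\in(\R^n)^{\T}.
\]
At every point and for all $M_1,\dots,M_q$,
\begin{align}\label{fracineq}
\sum_{v=1}^q\alpha_v\nabla^2F[\Theta^v,\Theta^v]\ \geq\ \nabla^2F[\one,\one].
\end{align}
\end{proposition}

\begin{proof}
Fix $z$. Let $\one_T$ be the tuple with $I$ in position $T$ and $0$ elsewhere, and put $m_T=\nabla^2F[\one_T,\one]$. Then $\sum_Tm_T=\nabla^2F[\one,\one]$.

Apply Lemma \ref{hess} at the origin with $U=V_T(z_T+\cdot)$ and with $W$ the sum of the other shifted potentials. The second inequality in (\ref{hessineq}) gives $m_T\geq0$. Next apply it with
\[
U=\sum_{T\ni v}V_T(z_T+\cdot),\qquad W=\sum_{T\not\ni v}V_T(z_T+\cdot),\qquad M=M_v,
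\]
an empty sum being zero. The first inequality in (\ref{hessineq}) gives $\nabla^2F[\Theta^v,\Theta^v]\geq\sum_{T\ni v}m_T$. By (\ref{cover}),
\[
\sum_v\alpha_v\nabla^2F[\Theta^v,\Theta^v]\geq\sum_Tm_T\sum_{v\in T}\alpha_v\geq\sum_Tm_T .\qedhere
\]
\end{proof}

\section{Derivative estimates along F\"ollmer processes}

\subsection{\normalsize the F\"ollmer process}

We use the following standard facts; see F\"ollmer \cite{Fo} and Lehec \cite{Le}. Let $X$ have law $e^{\ell}d\mu_n$ with $\ell$ regular. Then
\[
b(s,x)=\nabla\ln\E e^{\ell(x+\sqrt{1-s}Z)}
\]
and its spatial derivatives are bounded on $[0,1]\times\R^n$. Given a standard Brownian motion $\beta$, let $\xi$ be the strong solution of
\[
d\xi(s)=d\beta(s)+u(s)\,ds,\qquad u(s)=b(s,\xi(s)),\qquad\xi(0)=0.
\]
Then $\xi(1)$ has the law of $X$, and
\begin{align}\label{fol}
D(X)=\frac12\int_0^1\E|u(s)|^2ds,\qquad u(0)=\E X,\qquad du(s)=\nabla b(s,\xi(s))\,d\beta(s).
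\end{align}
In particular, if $\E X=0$ then $\E u(s)=0$ for all $s$. We shall also use the Gibbs variational formula
\begin{align}\label{gibbs}
-\ln\int e^{-V}d\mu_n=\min_{D(\omega)<\infty}\Big\{\int V\,d\omega+D(\omega)\Big\},
\end{align}
for Lipschitz $V$ and for $V=c|x|^2$ with $c>-1/2$. The choice $c=-1/4$ shows that a bound on $D(\omega)$ bounds the second moment of $\omega$.

\subsection{\normalsize an inequality for convex potentials}

\begin{proposition}\label{func}
Under the assumptions of Theorem \ref{B}, all convex Lipschitz functions $(V_T)_{T\in\T}$ satisfy
\begin{align}\label{funcineq}
-\ln\int\exp\Big\{-\sum_{T\in\T}V_T\Big\}d\mu_n\ \leq\ \sum_{T\in\T}\E V_T(Y_T)+\sum_{v=1}^q\alpha_vD(X_v).
\end{align}
\end{proposition}

\begin{proof}
By uniform approximation we may take the $V_T$ regular. Assume at first that the logarithm of the density of each $X_v$ with respect to $\mu_n$ is regular too. Construct $b_v,\xi_v,u_v$ as above from independent Brownian motions $\beta_v$, and identify $X_v$ with $\xi_v(1)$. Define
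\begin{align}\label{z}
z_T(s)=\sum_{v\in T}\sqrt{\alpha_v}\,\xi_v(s)-(1-s)\sum_{v\notin T}\sqrt{\alpha_v}\,u_v(s),
\qquad \bar u(s)=\sum_{v=1}^q\sqrt{\alpha_v}\,u_v(s).
\end{align}
Then $z_T(1)=Y_T$, and $z_T(0)=0$ because $u_v(0)=\E X_v=0$. By (\ref{fol}),
\[
dz_T=\bar u\,ds+\sum_{v=1}^q\sqrt{\alpha_v}\,\Theta^v_T\,d\beta_v,
\]
where $\Theta^v$ is given by (\ref{theta}) with the bounded random matrices
\[
M_v=-(1-s)\nabla b_v(s,\xi_v(s)).
\]
The drift $\bar u$ is the same for all $T$.

Let $F(s,z)$ be the function (\ref{Fs}), and put $p=\sum_T\nabla_{z_T}F$. The spatial derivatives of $F$ are bounded. The function $e^{-F}$ solves the backward heat equation in the direction of common translations, which means that
\[
\partial_sF=\tfrac12|p|^2-\tfrac12\nabla^2F[\one,\one].
\]
By It\^o's formula and Proposition \ref{frac}, for $s<1$ the drift of $F(s,z(s))$ is
\begin{align*}
&\tfrac12|p|^2+\langle p,\bar u\rangle+\tfrac12\Big(\sum_v\alpha_v\nabla^2F[\Theta^v,\Theta^v]-\nabla^2F[\one,\one]\Big)\\
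&\qquad\geq\ \tfrac12|p|^2+\langle p,\bar u\rangle\ \geq\ -\tfrac12|\bar u|^2 .
\end{align*}
The stochastic integral has a bounded integrand, so
\[
\sum_T\E V_T(Y_T)=\E F(1,z(1))\geq F(0,0)-\frac12\int_0^1\E|\bar u(s)|^2ds .
\]
The vectors $u_v(s)$ are independent and have mean zero. Thus $\E|\bar u|^2=\sum_v\alpha_v\E|u_v|^2$, and (\ref{funcineq}) follows from (\ref{fol}).

It remains to remove the regularity of the laws. Let $X$ have mean zero, finite entropy and density $\rho$ with respect to $\mu_n$. Normalize $\min\{\max\{\rho,1/j\},j\}$ to a probability density and apply the Ornstein--Uhlenbeck semigroup for time $1/j$. The resulting density $\rho_j$ has a regular logarithm, and $\rho_j\to\rho$ in $L^1(\mu_n)$. Dominated convergence and Jensen's inequality give $\limsup_jD(\rho_jd\mu_n)\leq D(X)$. In particular the second moments are bounded, and the means $a_j$ tend to $0$.

Translating by $-a_j$ produces a law of mean zero with density
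\[
\rho_j(x+a_j)\exp\{-\langle a_j,x\rangle-|a_j|^2/2\}.
\]
Its logarithm is still regular, and the entropy has decreased by $|a_j|^2/2$. Approximate every $X_v$ in this way. Convergence in total variation before the translations, the bound on second moments and $a_j\to0$ imply that the expectations of the Lipschitz functions $V_T(Y_T)$ converge. So (\ref{funcineq}) passes to the limit.
\end{proof}

\section{Proof of Theorems 1.1 and 1.3}

\subsection{\normalsize the inequalities}

\begin{proof}[Proof of Theorem \ref{B}]
Put $c=\sum_v\alpha_vD(X_v)$. Fix $\varepsilon\in(0,1)$ and finitely many pairs $(\varphi_l,T_l)$, where $\varphi_l$ is convex and Lipschitz and $T_l\in\T$. Consider the infimum of $D(\omega)$ under the constraints
\begin{align}\label{constr}
\int\varphi_l\,d\omega\leq\E\varphi_l(Y_{T_l})+\varepsilon\qquad\text{for all }l.
\end{align}
Jensen's inequality gives $\varphi_l(0)\leq\E\varphi_l(Y_{T_l})$. Hence a centered Gaussian measure of small positive variance satisfies all the constraints strictly. By Lagrange duality for convex programs with finitely many constraints, and by (\ref{gibbs}), the infimum equals
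\[
\sup_{\lambda_l\geq0}\Big\{-\ln\int e^{-\sum_l\lambda_l\varphi_l}d\mu_n-\sum_l\lambda_l\big(\E\varphi_l(Y_{T_l})+\varepsilon\big)\Big\}.
\]
This is at most $c$, by Proposition \ref{func} with $V_T=\sum_{l:T_l=T}\lambda_l\varphi_l$.

So the set of $\omega$ satisfying (\ref{constr}) and $D(\omega)\leq c+\varepsilon$ is nonempty. As $\varepsilon$ and the pairs vary, these sets have the finite intersection property. In the Wasserstein metric $W_1$ they are closed subsets of $\{D\leq c+1\}$. That set is compact, since $D$ is lower semicontinuous and the second moments are bounded on it. A point $\omega$ common to all the sets has $D(\omega)\leq c$, and $\int\varphi\,d\omega\leq\E\varphi(Y_T)$ for all $T$ and all convex Lipschitz $\varphi$. Monotone approximation extends this to all convex $\varphi$.
\end{proof}

\begin{proof}[Proof of the first conclusion of Theorem \ref{A}]
The boundary of a convex set is a null set. Replacing each $A_v$ by its interior therefore changes neither side of (\ref{main}). So assume that the $A_v$ are open. They contain their barycenter $0$. Put
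\[
A_T=\sum_{v\in T}\sqrt{\alpha_v}\,A_v,\qquad K=\bigcap_{T\in\T}A_T .
\]
These are open convex neighborhoods of $0$.

Let the $X_v$ be independent with laws $\mu_n(\,\cdot\,|A_v)$. Then $\E X_v=0$, $D(X_v)=-\ln\mu_n(A_v)$, and $Y_T\in A_T$ almost surely. Let $\omega$ be given by Theorem \ref{B}. Testing with the convex function $\mathrm{dist}(\cdot,A_T)$ shows that $\omega(\overline{A_T})=1$. Since $\omega$ is absolutely continuous, $\omega(K)=1$. With $\nu=\mu_n(\,\cdot\,|K)$ we get
\begin{align}\label{last}
-\ln\mu_n(K)+\int\ln\frac{d\omega}{d\nu}\,d\omega=D(\omega)\leq-\sum_v\alpha_v\ln\mu_n(A_v).
\end{align}
The integral is nonnegative, and (\ref{main}) follows.
\end{proof}

\subsection{\normalsize the case of equality}

We use the known fact that centered convex sets give equality in (\ref{gci}) if and only if their closures are unlinked; see \cite{NT} and, for any number of sets, \cite[Corollary 1.2]{AG}.

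\begin{proof}[Proof of the second conclusion of Theorem \ref{A}]
Keep the notation of the last proof. If the stated conditions hold, then $K\subseteq\bigcap_vA_v$. So $\mu_n(K)\leq\prod_v\mu_n(A_v)=\prod_v\mu_n(A_v)^{\alpha_v}$, and (\ref{main}) is an equality.

Conversely, assume equality. Then $\omega=\nu$ by (\ref{last}), so $\nu$ is a convex minorant of every $Y_T$. Let
\[
S=\{v:\{v\}\in\T\},\qquad K'=\bigcap_{v\in S}\sqrt{\alpha_v}\,A_v,
\]
with $K'=\R^n$ if $S$ is empty. We claim that $K=K'$.

Let $N_T$, $N=\max_TN_T$ and $N'$ be the Minkowski functionals of $A_T$, $K$ and $K'$. For small $\varepsilon>0$ the functions $\varphi_T=(N_T-1+\varepsilon)_+$ are convex, so
\begin{align}\label{test}
\int\sum_{|T|\geq2}\varphi_T\,d\nu\leq\sum_{|T|\geq2}\E\varphi_T(Y_T).
\end{align}
Suppose that $K\neq K'$. Then $\{N>N'\}$ is a nonempty open cone, on which $N=\max_{|T|\geq2}N_T>0$. In polar coordinates one sees that the part of this cone where $1-\varepsilon/2<N<1$ has $\nu$-measure at least $c\varepsilon$, with $c>0$ independent of $\varepsilon$. So the left side of (\ref{test}) is at least $c\varepsilon^2/2$.

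To bound the right side, choose $r>0$ with $B_n(r)\subseteq\sqrt{\alpha_v}A_v$ for all $v$, and put $\delta=2\varepsilon^{3/4}/r$. Suppose that $|Y_T|\leq\varepsilon^{-1/4}$ and that $X_v\in(1-\delta)A_v$ for some $v\in T$. Then $Y_T+B_n(\delta r)\subseteq A_T$, and hence $(1+2\varepsilon)Y_T\in A_T$. This gives $N_T(Y_T)\leq(1+2\varepsilon)^{-1}\leq1-\varepsilon$, that is, $\varphi_T(Y_T)=0$.

Since $\mu_n((1-\delta)A_v)\geq(1-\delta)^n\mu_n(A_v)$, we have $\Prob(X_v\notin(1-\delta)A_v)\leq n\delta$. Also $\varphi_T(Y_T)\leq\varepsilon$ almost surely. For $|T|\geq2$, independence and Markov's inequality now give
\[
\E\varphi_T(Y_T)\leq\varepsilon\big((n\delta)^2+\varepsilon^2\,\E|Y_T|^8\big)=O(\varepsilon^{5/2}).
\]
This contradicts (\ref{test}) for small $\varepsilon$, and the claim is proved.

For $v\in S$ we have $\alpha_v\geq1$, so $\sqrt{\alpha_v}A_v\supseteq A_v$. Therefore
\[
\mu_n(K)=\mu_n(K')\geq\mu_n\Big(\bigcap_{v\in S}A_v\Big)\geq\prod_{v\in S}\mu_n(A_v)\geq\prod_{v=1}^q\mu_n(A_v)^{\alpha_v},
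\]
and all three inequalities must be equalities. The last one forces $\mu_n(A_v)=1$, and so $A_v=\R^n$, whenever $v\notin S$ or $\alpha_v>1$. The middle one then shows that the closures of the $A_v$ are unlinked.
\end{proof}

\subsection{\normalsize sharpness}

\begin{proposition}\label{sharp}
Let $\alpha_1,\dots,\alpha_q>0$.

\emph{(i)} If (\ref{cover}) fails, then so does the conclusion of Theorem \ref{B}. So does (\ref{main}), even after the set on its left side is dilated by any fixed factor.

\emph{(ii)} Suppose that $\sum_{v\in T}\alpha_v=1$ for all $T\in\T$, and let $n=|\T|$. There are symmetric convex sets for which both sides of (\ref{main}) tend to $0$ and the ratio of their logarithms tends to $1$. This remains so after any fixed dilation on the left. There are also centered Gaussian vectors $X_v$ for which the least entropy of a common convex minorant equals $\sum_v\alpha_vD(X_v)>0$. Finally, Theorem \ref{B} is false with $cY_T$ in place of $Y_T$ for $0<c<1$.
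\end{proposition}

\begin{proof}
If all $X_v$ are standard Gaussian, then (\ref{ent}) forces $\omega=\mu_n$. This is not a convex minorant of a vector with smaller second moment. That proves the first claim of (i) and the last claim of (ii).

If $a=\sum_{v\in T}\alpha_v<1$ for some $T$, take $A_v=B_n(\varepsilon)$ for $v\in T$ and $A_v=\R^n$ otherwise. As $\varepsilon\to0$, the left side of (\ref{main}) is $O(\varepsilon^n)$ and the right side has order $\varepsilon^{an}$. This completes (i).

For (ii), index the coordinates of $\R^n$ by $\T$ and take
\[
A_v=\{x:|x_T|\leq\varepsilon\text{ for all }T\ni v\}.
\]
The right side of (\ref{main}) equals $\mu_1([-\varepsilon,\varepsilon])^n$. The set on the left lies between $[-\varepsilon,\varepsilon]^n$ and $[-q\varepsilon,q\varepsilon]^n$. So both sides have order $\varepsilon^n$.

Next fix $\sigma\in(0,1)$ and put $h=(\sigma^2-1-\ln\sigma^2)/2>0$. Let $X_v$ have independent centered Gaussian coordinates, of variance $\sigma^2$ at the positions $T\ni v$ and of variance $1$ elsewhere. Then $\sum_v\alpha_vD(X_v)=nh$. The $T$-th coordinate of $Y_T$ has variance $\sigma^2$, so every common convex minorant has $\int|x|^2d\omega\leq n\sigma^2$. Formula (\ref{gibbs}) with $V=(\sigma^{-2}-1)|x|^2/2$ gives $D(\omega)\geq nh$.
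\end{proof}

\begin{remark}\label{open}
If $\T$ has one member and the weights add up to one, the log-concavity of $\mu_n$ gives (\ref{main}) with the smaller coefficients $\alpha_v$ in place of $\sqrt{\alpha_v}$. We do not know whether this replacement is possible for every $\T$. Proposition \ref{sharp} rules it out for Theorem \ref{B}.
\end{remark}

\begin{remark}\label{two}
For $k=2$ and symmetric sets, (\ref{kwise}) can also be deduced from earlier results. Put $L=\bigcap_{u<v}(A_u+A_v)$. Induction on $q$, using (\ref{gci}) and the inequality $\mu_n(A)\mu_n(B)\leq\mu_n(A\cap B)\mu_n(A+B)$ of \cite{MNT}, gives
\[
\prod_v\mu_n(A_v)\leq\mu_n\Big(\bigcap_vA_v\Big)\mu_n(L)\leq\mu_n(L/2)\,\mu_n(L).
\]
This is at most $\mu_n(L/\sqrt2)^2$, since $t\mapsto\mu_n(e^tL)$ is log-concave \cite{CFM}. We know no such derivation of (\ref{kwise}) for $3\leq k<q$, nor of Theorem \ref{B} for the three pairs in $\{1,2,3\}$ with weights $1/2$.
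\end{remark}

\section{Some applications}

\subsection{\normalsize small ball probabilities of Gaussian processes}

By (\ref{gci}), the negative logarithm of a small ball probability is a subadditive function of the index set. The next result replaces subadditivity by an inequality of the type of Shearer's lemma for entropy \cite{CGFS}, at the cost of a factor $\sqrt k$ in the radius.

\begin{corollary}\label{proc}
Let $(G_t)_{t\in\Lambda}$ be a centered Gaussian process on a countable set. Suppose that every point of $\Lambda$ lies in at least $k\geq1$ of the nonempty subsets $\Lambda_1,\dots,\Lambda_q$. Then for every $\varepsilon>0$,
\[
\Prob\Big(\sup_{t\in\Lambda}|G_t|\leq\varepsilon\Big)^k\ \geq\ \prod_{v=1}^q\Prob\Big(\sup_{t\in\Lambda_v}|G_t|\leq\frac{\varepsilon}{\sqrt k}\Big).
\]
\end{corollary}

\begin{proof}
By exhausting $\Lambda$ with finite sets, we may assume that $\Lambda$ is finite and that $G_t=\langle w_t,Z\rangle$. Put
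\[
A_v=\{x:|\langle w_t,x\rangle|\leq\varepsilon/\sqrt k\ \text{ for all }t\in\Lambda_v\}.
\]
Given $t$, choose $k$ distinct indices $v_i$ with $t\in\Lambda_{v_i}$. Then $|\langle w_t,\cdot\rangle|\leq\varepsilon$ on $k^{-1/2}\sum_iA_{v_i}$. So the result follows from Corollary \ref{K}.
\end{proof}

Write $\phi_\Lambda(\varepsilon)=-\ln\Prob(\sup_\Lambda|G_t|\leq\varepsilon)$. If each $\phi_{\Lambda_v}$ is slowly varying at $0$, the factor $\sqrt k$ has no effect in the limit, and
\[
k\,\phi_\Lambda(\varepsilon)\leq(1+o(1))\sum_{v=1}^q\phi_{\Lambda_v}(\varepsilon)\qquad\text{as }\varepsilon\to0 .
\]

\subsection{\normalsize an inequality for mean squared distances}

Courtade \cite[Corollary 4]{Co} proved that $\E\,\mathrm{dist}(Z,A)^2$ is subadditive under intersections of closed symmetric convex sets. Proposition \ref{frac} gives the fractional form of this result too. The sets may now have measure zero.

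\begin{theorem}\label{dist}
Let $(\alpha_v)$ be a fractional cover of $\T$ and let $A_1,\dots,A_q\subseteq\R^n$ be nonempty, closed, symmetric and convex. With $A_T=\sum_{v\in T}\sqrt{\alpha_v}A_v$,
\[
\E\,\mathrm{dist}\Big(Z,\bigcap_{T\in\T}\overline{A_T}\Big)^2\leq\sum_{v=1}^q\alpha_v\,\E\,\mathrm{dist}(Z,A_v)^2 .
\]
\end{theorem}

\begin{proof}
Let $\beta_v$ be independent Brownian motions, and let $\beta_v(1)+R_v$ be the point of $A_v$ nearest to $\beta_v(1)$. By symmetry $\E R_v=0$. So $R_v=-\int_0^1M_v\,d\beta_v$ for an adapted square integrable matrix process $M_v$. With $\Theta^v$ as in (\ref{theta}), put
\[
z_T(s)=\sum_v\sqrt{\alpha_v}\int_0^s\Theta^v_T\,d\beta_v,\qquad R=\sum_v\sqrt{\alpha_v}\,R_v .
\]
Then
\begin{align}\label{R}
z_T(1)+R=\sum_{v\in T}\sqrt{\alpha_v}\,(\beta_v(1)+R_v)\in A_T,\qquad
\E|R|^2=\sum_v\alpha_v\E\,\mathrm{dist}(Z,A_v)^2 .
\end{align}

For regular convex $V_T$ and $0<\tau\leq1$, define
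\[
F_\tau(z)=-\tau\ln\E\exp\Big\{-\frac1\tau\sum_TV_T(z_T+\sqrt\tau Z)\Big\},\qquad
H(s,z)=\E F_\tau\big((z_T+\sqrt{1-s}\,Z)_T\big).
\]
Inequality (\ref{fracineq}) is linear in the Hessian, so it holds for $F_\tau$ and for $H(s,\cdot)$. Moreover $\partial_sH=-\frac12\nabla^2H[\one,\one]$, and the spatial derivatives of $H$ are bounded. It\^o's formula therefore gives
\begin{align}\label{sub}
\E F_\tau(Z,\dots,Z)=H(0,0)\leq\E H(1,z(1))=\E F_\tau(z(1)).
\end{align}
As $\tau\to0$, Laplace's method shows that $F_\tau$ converges pointwise to
\[
F_0(z)=\min_x\Big\{\sum_TV_T(z_T+x)+\frac{|x|^2}2\Big\}.
\]
If $L$ is the sum of the Lipschitz constants of the $V_T$, then
\[
\Big|F_\tau(z)-\sum_TV_T(z_T)\Big|\leq\tau\ln\E e^{L|Z|/\sqrt\tau}\leq L^2+n.
\]
So (\ref{sub}) holds for $F_0$ by dominated convergence. By uniform approximation it then holds for $V_T=\lambda\,\mathrm{dist}(\cdot,A_T)$, $\lambda>0$. For this choice (\ref{R}) gives $F_0(z(1))\leq|R|^2/2$. As $\lambda\to\infty$, $F_0(Z,\dots,Z)$ increases to $\frac12\mathrm{dist}(Z,\bigcap_T\overline{A_T})^2$, which proves the theorem.
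\end{proof}

\end{document}
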